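\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calG}{\mathcal{G}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sweep}{Sweep}
\DeclareMathOperator{\Search}{Search}
\DeclareMathOperator{\Guard}{Guard}

\title{Beyond Newton--Schulz: Approximating Muon's Polar Update\\
with $O(\log^* k)$ Products and Triangular Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon approximates the polar factor of a $k\times d$ momentum matrix $M$, $k\le d$, by repeated matrix products. MUD replaces those products by one Gram matrix and one Gauss--Seidel triangular solve, but computes a different direction. We show that the same two kernels can approximate Muon's own direction in far fewer calls than products alone. Our randomized algorithm returns $Q$ with $\|Q\|\le1$ and $\E\langle M,Q\rangle\ge(1-\varepsilon)\|M\|_*$ for every $M$. It uses $O(\log^*k+\log(1/\varepsilon))$ products and triangular solves in total, each costing $O(k^2d)$ operations, and it needs no factorization or spectral information. In contrast, programs built from products, random linear maps and limited branching need $\Omega(\log k)$ rounds to capture any fixed fraction of $\|M\|_*$. The main tool is a Gauss--Seidel sweep in which the lower triangle of a sketched Gram matrix is weighted by a fractional-integration kernel. One such sweep clips all large singular values, in mean square, to within a polylogarithmic factor of the mean singular value. The results are asymptotic, have large constants, and assume exact arithmetic.
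\end{abstract}

\noindent\textbf{Keywords:} Muon, polar decomposition, Gauss--Seidel, sketching, lower bounds

\section{Introduction}

The Muon optimizer \cite{jordan} moves each weight matrix along an approximate polar factor of its momentum $M$. The polar factor maximizes $\langle M,Q\rangle$ over the spectral-norm unit ball, and the maximum is the nuclear norm $\|M\|_*$. Convergence analyses depend on how much of this maximum the computed direction retains \cite{shulgin}. Newton--Schulz iterations and their optimized variants \cite{amsel,grishina,dusu} are polynomial, and each step gains only a constant factor on the small singular values. In the worst case, the number of products needed to retain a fixed fraction of $\|M\|_*$ therefore grows like $\log k$, where $k$ is the smaller dimension of $M$.

Southworth and Thomas \cite{mud} proposed a second kernel. Their method, MomentUm Decorrelation (MUD), solves a linear system with the lower triangle of the Gram matrix. This needs no factorization, and they report substantial wall-clock savings. The price is that MUD performs a triangular whitening, which can be far from the polar factor. In later experiments, both MUD and exact Cholesky whitening were found to optimize less well than polar approximations \cite[App.~B]{vit}. This leaves open the question behind the proposal. Is a Gauss--Seidel solve a stronger kernel than a product for computing Muon's direction, or does it only save work by changing the direction?

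Other ways of shortening the iteration are known. Rational iterations \cite{qdwh,zolo} reduce the number of steps to $O(\log\log k)$ at fixed accuracy, with a Cholesky or QR factorization in each step. Sketching has been used to compress the momentum \cite{choudhury} and to deflate its dominant singular values before Newton--Schulz \cite{sun}. Chains of sketched preconditioners solve linear systems at a cost governed by a generalized mean of the singular values \cite{ds}. We also use a sketch to remove large singular values. The difficulty is that these may occupy $\log k$ different scales, so that the sketch itself seems to need either a factorization or $\log k$ rounds of products.

Two earlier ideas help us treat all scales in one solve. Kong and Valiant \cite{kv} obtained unbiased spectral moments from the strictly triangular part of a Gram matrix of independent samples. The related randomized Chebyshev recurrence is unbiased too, but its variance explodes with the degree \cite{adams}. Yarotsky \cite{yarotsky} showed that memory of fractional order $\theta<2$ accelerates stochastic gradient descent on quadratics with power-law spectra while controlling the noise. The fractional kernel and the noise-feedback condition used below are forms of his. We realize that kernel as a mask on a Gram matrix, design weights that turn it into a spectral clipping function, and prove bounds for arbitrary spectra that remain useful as $\theta\to2$.

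Section~\ref{sec:background} fixes the accuracy requirement and the cost model, which counts dense products and triangular solves in exact arithmetic. Section~\ref{sec:method} introduces the masked sweep and proves the main result, Theorem~\ref{th:main}: for every input, $O(\log^*k+\log(1/\varepsilon))$ calls give a feasible direction that captures a fraction $1-\varepsilon$ of the nuclear norm in expectation. At fixed $\varepsilon$, a bounded number of triangular solves already reduces the number of products to any fixed iterate of the logarithm. Section~\ref{sec:lower} shows that the solves are responsible for the gain. Without them, $\Omega(\log k)$ rounds are necessary even with arbitrary sketches, masks and up to $k^{1/8}$ branching nodes (Theorem~\ref{th:lower}). These are complexity results, and no speedup at current model sizes is claimed.

\section{The polar update and its cost}\label{sec:background}

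\subsection{Approximate polar factors}

Matrices are real, and we transpose if needed so that $M\in\R^{k\times d}$ with $k\le d$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\odot$ is the entrywise product. For a thin SVD $X=\sum_{j=1}^k\sigma_ju_jv_j^T$ and an odd function $f$, put $f(X)=\sum_jf(\sigma_j)u_jv_j^T$. The symbols $C$, $O$, $\lesssim$ and $\asymp$ involve only absolute constants, unless a parameter is said to be fixed. Let $\log^{(n)}$ be the $n$-fold iterate of $x\mapsto\max(1,\log_2x)$, and let $\log^*k$ be the least $n\ge1$ with $\log^{(n)}k=1$.

We seek a possibly random matrix $Q$ such that
\begin{equation}\label{eq:goal}
\|Q\|\le1\quad\text{always},\qquad \E\langle M,Q\rangle\ge(1-\varepsilon)\|M\|_* .
\end{equation}
To see why, suppose that a loss satisfies $\mathcal L(W+\Delta)\le\mathcal L(W)+\langle\nabla\mathcal L(W),\Delta\rangle+\frac\lambda2\|\Delta\|^2$. For any momentum $M$ and step size $\gamma>0$, \eqref{eq:goal} and norm duality give
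\[
\E\,\mathcal L(W-\gamma Q)\le\mathcal L(W)-\gamma(1-\varepsilon)\|\nabla\mathcal L(W)\|_*
+2\gamma\|M-\nabla\mathcal L(W)\|_*+\tfrac12\lambda\gamma^2 .
\]
Apart from the factor $1-\varepsilon$, this is the usual descent inequality for Muon with an exact SVD.

As in \cite{mud}, we count dense kernels. A \emph{call} is one matrix product (GEMM) or one triangular solve with multiple right-hand sides (TRSM), costing $O(k^2d)$ operations. Between calls we allow $O(kd)$ scalar work, for masks, sums, comparisons and Gaussian sampling.

\subsection{Muon and MUD}

Muon's kernel returns $g(M)$ for an odd polynomial $g$, whose degree is at most $2^J$ after $J$ products. A standard argument with Markov's inequality, in the style of \cite{ez}, shows that \eqref{eq:goal} requires $J=\Omega(\log k)$ for fixed $\varepsilon<1$. This holds even if $g$ is chosen with full knowledge of $M$.

\begin{proposition}[Polynomial iterations]\label{prop:poly}
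Let $M=\diag(1,1/2,\dots,1/k)$, so that $\|M\|_*\ge\ln k$. If $g$ is an odd polynomial of degree $D$ and $\|g(M)\|\le1$, then $\langle M,g(M)\rangle\le3+4\ln D$.
\end{proposition}
\begin{proof}
The indices $j\le D^4$ contribute at most $1+4\ln D$. Suppose $k>D^4$, and let $A$ be the maximum of $|g|$ on $[-D^{-2},D^{-2}]$. Markov's inequality gives $|g'|\le D^4A$ there. Each point of the interval is within $D^{-4}/2$ of $0$ or of a point $\pm1/j$ with $D^2\le j\le k$. Thus $A\le1+A/2$, and the remaining indices contribute at most $\sum_{j>D^4}2D^4/j^2\le2$.
\end{proof}

A pass of MUD normalizes the rows of its input to obtain $Y$, computes $\tril(YY^T)^{-1}Y$, and normalizes the rows again. The inverse of a unit triangular matrix of order $k$ has degree $k-1$ in its entries, so the degree obstruction disappears. However, MUD does not satisfy \eqref{eq:goal}. The matrices $\tril(YY^T)$ and $YY^T$ have the same first column, so every pass keeps the direction of the first row and makes all other rows orthogonal to it. If the rows of a full-rank $M$ tend to a common unit vector, then $\langle M,Q\rangle\to1$ after any positive number of passes, while $\|M\|_*\to\sqrt k$.

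\section{Masked Gauss--Seidel sweeps}\label{sec:method}

\subsection{A fractional mask}

We modify the MUD solve in three ways. It acts on a Gaussian sketch, the lower triangle is weighted, and the solution is used to correct the original matrix. Given real sequences $h,b,w$, let $H$ be the strictly lower triangular matrix with $H_{ij}=h_{i-j}$ for $0\le j<i<N$. In Algorithm~\ref{alg:sweep}, $b$ and $w$ are truncated to the indices $0,\dots,N-1$.

\begin{algorithm}[ht]
\caption{$\Sweep(X)$: four products and one triangular solve}\label{alg:sweep}
\begin{algorithmic}[1]
\State Draw $\Xi\in\R^{N\times k}$ with independent standard Gaussian entries
\State $Y\gets\Xi X$
\State $T\gets I+H\odot(YY^T)$ \Comment{masked Gram matrix}
\State $Z\gets T^{-1}\diag(b)\,Y$ \Comment{TRSM}
\State \Return $(w^Tb)X-(XY^T)\diag(H^Tw)\,Z$
\end{algorithmic}
\end{algorithm}

Our sequences depend on an integer $q\ge4$ and a power of two $L\ge4$. Put
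\[
p=\frac q{q-1}\in(1,\tfrac43],\qquad\theta=\frac2p=2-\frac2q,\qquad N=qL,\qquad\zeta(z)=L-(L-1)z .
\]
For integers $m\ge0$ with $2^m\le L/4$, let $z_m=1-2^m/L$, and let $\pi_m$ be proportional to $2^{-m/p}$ with $\sum_m\pi_m=1$. Define $h,b,w$ as the Taylor coefficients at zero of
\begin{equation}\label{eq:filters}
h(z)=\zeta(z)^{-\theta}-L^{-\theta},\qquad
b(z)=L^{1/2}\zeta(z)^{-(\theta+1)/2},\qquad
w(z)=\sum_m\frac{\pi_m}{b(z_m)(1-z_mz)} .
\end{equation}
Principal powers are used, which is possible since $\operatorname{Re}\zeta\ge1$ on the closed unit disc. Explicitly, $h_i=L^{-\theta}\binom{i+\theta-1}{i}(1-1/L)^i$ for $i\ge1$.

The sweep will approximately clip singular values at order one, provided that
\[
\nu(X)=\sum_j\min\bigl(\sigma_j(X)^p,\sigma_j(X)^2\bigr)
\]
is small compared with $L$. Call $X$ \emph{admissible} if $\nu(X)\le L/q^8$. MUD's constant mask corresponds to $\theta=1$ and $p=2$, for which $\nu$ is the squared Frobenius norm. Letting $\theta$ approach two moves the exponent towards that of the nuclear norm, which is the norm in \eqref{eq:goal}.

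\subsection{From clipping to the polar factor}

For $k\ge8q^3$, write $\Sweep_q$ for the sweep in which $L$ is the power of two in $(k/(2q^3),k/q^3]$. Two further routines are needed. Every invocation uses fresh randomness.

The routine $\Search_q(X,\tau)$ chooses a clipping threshold from the grid $\{2^i\tau:-q\le i\le4q\}$. At each grid point $s$ it computes
\[
\hat\rho(s)=\|\Sweep_q(X/s)\|_F^2,\qquad V(s)=\sum_{s'\ge s}(s'/s)^p\hat\rho(s'),
\]
where the sum is over the grid. It returns the largest $s$ with $V(s)>L/q^9$, or the smallest grid point if there is none.

The routine $\Guard(X)$ enforces the norm constraint. It draws a uniformly distributed $\Omega\in\R^{2k\times k}$ with orthonormal columns and returns
\[
\Guard(X)=\Omega^T\bigl(I+\tril_{1/2}(YY^T)\bigr)^{-1}Y,\qquad Y=\Omega X,
\]
where $\tril_{1/2}$ takes the lower triangle and halves the diagonal. Algorithm~\ref{alg:main} combines these routines. In it, $C_1$ and $C_2$ are sufficiently large absolute constants.

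\begin{algorithm}[ht]
\caption{Approximate polar factor from masked sweeps}\label{alg:main}
\begin{algorithmic}[1]
\Require $M\in\R^{k\times d}\setminus\{0\}$, accuracy $\varepsilon\in(0,1/2]$, integer $n\ge1$
\State $B\gets\lceil(2^n\varepsilon^{-1}\log^{(n)}k)^{C_1}\rceil$,\quad $\tau\gets2^{\lceil\log_2\|M\|_F\rceil}$
\If{$k<B^{61}$}
  \State $X\gets M/\tau$
\Else
  \State $X\gets M$,\quad $q_0\gets\max(B,\lceil\log_2(2k)\rceil)$
  \For{$t=0,\dots,2n$}
    \State $\hat\tau\gets\Search_{q_t}(X,\tau)$
    \State \textbf{if} $\hat\tau<\tau$ \textbf{then} $X\gets\hat\tau\Sweep_{q_t}(X/\hat\tau)$ and $\tau\gets\hat\tau$
    \State $q_{t+1}\gets\max(B,\lceil14\log_2q_t\rceil)$
  \EndFor
  \State $q\gets B^{20}$,\quad $X\gets q^{-9}\Sweep_q\bigl(X/(q^6\tau)\bigr)$ \label{line:last}
  \State $X\gets\Guard(X)$
\EndIf
\State Repeat $X\gets\frac32X-\frac12XX^TX$ for $\lceil C_2\log_2B\rceil$ steps \Comment{Newton--Schulz}
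\State \Return $Q=X$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polar update in iterated-logarithmically many calls]\label{th:main}
Let $M=\sum_j\sigma_ju_jv_j^T\in\R^{k\times d}$ be nonzero, with $k\le d$, and let $\varepsilon\in(0,1/2]$ and $n\ge1$. In exact arithmetic, Algorithm~\ref{alg:main} uses $O(n)$ triangular solves and $O(n+\log^{(n)}k+\log(1/\varepsilon))$ products. Its output satisfies \eqref{eq:goal}, and
\[
\E\|Qv_j-u_j\|^2\le\varepsilon\qquad\text{whenever }\sigma_j\ge\varepsilon\|M\|_*/k .
\]
In particular, $n=\log^*k$ gives $O(\log^*k+\log(1/\varepsilon))$ calls in total.
\end{theorem}

\noindent\textbf{Complexity.}
The $5q+1$ sweeps of a search have $(5q+1)qL\le k$ sketch rows altogether, for $q\ge6$. Stacking them and using a block diagonal mask turns their solves into one TRSM. Their outputs have the form $cX-AZ$ and need not be formed, because
\[
\|cX-AZ\|_F^2=c^2\|X\|_F^2-2c\langle A,XZ^T\rangle+\langle A^TA,ZZ^T\rangle .
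\]
Three products of the stacked matrices supply these terms for all grid points. Thus a search takes $O(1)$ calls.

So does $\Guard$. Up to column signs, $\Omega$ consists of columns of a product of Householder reflections built from independent Gaussian vectors \cite{stewart}. If the unit reflection vectors are the rows of $W$, suitably ordered, that product is $I-W^T\tril_{1/2}(WW^T)^{-1}W$ \cite{puglisi}. Finally, Newton--Schulz takes $O(\log B)$ products. This proves the counts in Theorem~\ref{th:main}, which Table~\ref{tab:cost} compares with other methods.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Method & Products & Other kernels\\
\midrule
Polynomial iterations & $\Theta(\log k)$ & none\\
Weighted Halley iteration \cite{qdwh} & $O(\log\log k)$ & $O(\log\log k)$ QR factorizations\\
Algorithm~\ref{alg:main}, $n$ fixed & $O(\log^{(n)}k)$ & $O(1)$ TRSM\\
Algorithm~\ref{alg:main}, $n=\log^*k$ & $O(\log^*k)$ & $O(\log^*k)$ TRSM\\
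\bottomrule
\end{tabular}
\caption{Worst-case cost of \eqref{eq:goal} for fixed $\varepsilon$.}\label{tab:cost}
\end{table}

\subsection{Analysis of one sweep}

We first compute the mean of a sweep and bound its variance for arbitrary $h,b,w$. For $\sigma\ge0$, define
\[
\alpha(\sigma)=\sigma(I+\sigma^2H)^{-1}b,\qquad
K(\sigma)=\sigma^2H(I+\sigma^2H)^{-1},\qquad
\beta(\sigma)=K(\sigma)^Tw .
\]
The matrix $K(\sigma)$ is strictly lower triangular and Toeplitz. Denote its first column by $\kappa(\sigma)$.

\begin{proposition}[Moments of a masked sweep]\label{prop:moments}
Let $X=\sum_j\sigma_ju_jv_j^T$ and $X'=\Sweep(X)$. Then $\E X'=\sum_j\bigl(w^T\alpha(\sigma_j)\bigr)u_jv_j^T$. If $\sum_j\|\kappa(\sigma_j)\|_2^2\le1/4$, then $F=X'-\E X'$ satisfies
\begin{align*}
\E F^TF&\preceq4\Bigl(\sum_j\|\beta(\sigma_j)\|_\infty^2\Bigr)\sum_j\|\alpha(\sigma_j)\|_2^2\,v_jv_j^T,\\
\E FF^T&\preceq4\Bigl(\sum_j\|\alpha(\sigma_j)\|_\infty^2\Bigr)\sum_j\|\beta(\sigma_j)\|_2^2\,u_ju_j^T .
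\end{align*}
\end{proposition}
\begin{proof}
By Gaussian rotation invariance, we may take $X=[\diag(\sigma_j)\ \ 0]$. Let $\calG=XX^T$, let $\xi_i^T$ be the rows of $\Xi$, and put
\[
U_i=b_iX-\sum_{l<i}h_{i-l}\,\calG\xi_lZ_{l,:} .
\]
Row $i$ of the triangular system says that $Z_{i,:}=\xi_i^TU_i$, and the output is $X'=\sum_{i<N}w_iU_i$. The matrix $U_l$ depends only on $\xi_0,\dots,\xi_{l-1}$. Hence $D_l=(\xi_l\xi_l^T-I)U_l$ are martingale differences, and
\[
U_i+\sum_{l<i}h_{i-l}\calG U_l=b_iX-\sum_{l<i}h_{i-l}\calG D_l .
\]
Since $\calG$ is diagonal, this system can be solved one row at a time. Write $\bar U_i=[\diag(\alpha_i(\sigma_j))\ \ 0]$, $\mathsf K_i=\diag(\kappa_i(\sigma_j))$ and $\mathsf B_i=\diag(\beta_i(\sigma_j))$, with the diagonals indexed by $j$. Then
\[
U_i=\bar U_i-\sum_{l<i}\mathsf K_{i-l}D_l,\qquad X'=\sum_{i<N}w_i\bar U_i-\sum_{l<N}\mathsf B_lD_l .
\]
This gives the mean.

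For a standard Gaussian vector $\xi$ and a fixed $x$, the covariance of $(\xi\xi^T-I)x$ is $\|x\|^2I+xx^T\preceq2\|x\|^2I$. So $\E\|AD_lv\|^2\le2\|A\|_F^2\,\E\|U_lv\|^2$ for fixed $A$ and $v$. By orthogonality of martingale differences,
\[
\E\|U_iv\|^2\le\|\bar U_iv\|^2+2\sum_{l<i}\|\mathsf K_{i-l}\|_F^2\,\E\|U_lv\|^2 .
\]
The hypothesis is $2\sum_i\|\mathsf K_i\|_F^2\le1/2$. Summing the inequality over $i$, or summing it over an orthonormal basis of vectors $v$ and maximizing over $i$, gives
\[
\sum_i\E\|U_iv\|^2\le2\sum_i\|\bar U_iv\|^2,\qquad
\max_i\E\|U_i\|_F^2\le2\max_i\|\bar U_i\|_F^2 .
\]
The two claims follow on inserting these bounds in
\[
\E\|Fv\|^2\le2\sum_l\|\mathsf B_l\|_F^2\,\E\|U_lv\|^2,\qquad
\E\|F^Tu\|^2\le2\sum_l\|\mathsf B_lu\|^2\,\E\|U_l\|_F^2 .\qedhere
\]
\end{proof}

A single solve therefore gives an unbiased estimate of a matrix polynomial of degree up to $2N-1$. The sequences \eqref{eq:filters} make this polynomial close to a clipping function and keep the variance small.

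\begin{theorem}[One sweep clips all scales]\label{th:sweep}
Let $q$ exceed a suitable absolute constant, and use \eqref{eq:filters}. There is an odd function $\varphi$, depending only on $q$ and $L$, such that for $a>0$ and $x\in\R$,
\begin{equation}\label{eq:phi}
\varphi(a)\le a,\qquad\varphi(a)\asymp\min(a,1),\qquad
|\varphi(x)-\varphi(a)|\lesssim\frac{\varphi(a)}a|x-a| .
\end{equation}
For every admissible $X=\sum_j\sigma_ju_jv_j^T$, the error $E=\Sweep(X)-\varphi(X)$ satisfies
\begin{equation}\label{eq:error}
\E E^TE\preceq\frac C{q^4}\sum_j\min(\sigma_j,1)^2v_jv_j^T,\qquad
\E EE^T\preceq\frac C{q^4}\sum_j\ln(1+\sigma_j^2)\,u_ju_j^T .
\end{equation}
\end{theorem}
\begin{proof}
Put $\bar\sigma=L^{1/p}/2\ge1$. Admissibility implies that every $\sigma_j\le\bar\sigma$. Fix $0<\sigma\le\bar\sigma$; zero singular values contribute nothing.

\emph{Stability.} For $|z|\le1$,
\[
1+\sigma^2h(z)=(1-\sigma^2L^{-\theta})+\sigma^2\zeta(z)^{-\theta}.
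\]
The first term is at least $3/4$. The second has argument at most $\pi\theta/2=\pi-\pi/q$ in absolute value. Projecting both onto their angle bisector and using $\sin(\pi/(2q))\ge1/q$ gives
\begin{equation}\label{eq:sector}
|1+\sigma^2h(z)|\gtrsim q^{-1}\bigl(1+\sigma^2|\zeta(z)|^{-\theta}\bigr).
\end{equation}
Thus $\tilde\alpha=\sigma b/(1+\sigma^2h)$ and $\tilde\kappa=\sigma^2h/(1+\sigma^2h)$ are analytic near the closed disc. Their first $N$ Taylor coefficients are $\alpha(\sigma)$ and $\kappa(\sigma)$. With $\tilde w(z)=\sum_{i<N}w_iz^i$, the entry $\beta_l(\sigma)$ is the $l$th Fourier coefficient of $\tilde w\,\overline{\tilde\kappa}$ on the unit circle.

\emph{Variance.} For $z=e^{i\omega}$ with $|\omega|\le\pi$, set $x=1+L|\omega|$ and $y=\sigma x^{-1/p}$. Then
\[
|\zeta(z)|\asymp x,\qquad|h(z)|\lesssim x^{-\theta},\qquad L|1-z_mz|\asymp2^m+x .
\]
Also $2^m\le\zeta(z_m)\le2^{m+1}\le L/2$ and $\pi_m\asymp2^{-m/p}$, so
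\begin{equation}\label{eq:nodes}
h(z_m)\asymp2^{-2m/p},\qquad\pi_m/b(z_m)\asymp(2^m/L)^{1/2}.
\end{equation}
Truncation multiplies the $m$th term of $w(z)$ by $1-(z_mz)^N$, which has modulus at most two. Hence $|\tilde w|\lesssim L^{1/2}\sum_m2^{m/2}/(2^m+x)\lesssim(L/x)^{1/2}$. Together with \eqref{eq:sector}, this gives
\[
|\tilde\kappa|\lesssim q\min(y,1),\qquad
|\tilde\alpha|\lesssim q\sqrt{L/x}\,\min(y,1/y),\qquad
|\tilde w\tilde\kappa|\lesssim q\sqrt{L/x}\,\min(y,1).
\]
Let $\nu_\sigma=\min(\sigma^p,\sigma^2)$. Splitting at $x=\max(1,\sigma^p)$ and using $1<p\le4/3$, we find
\begin{align*}
\int_1^\infty\min(y,1)^2\,dx&\lesssim\nu_\sigma,&
\int_1^\infty\min(y,1)\frac{dx}{\sqrt x}&\lesssim\sqrt{\nu_\sigma},\\
\int_1^\infty\min(y,1/y)^2\frac{dx}x&\lesssim\min(\sigma,1)^2,&
\int_1^\infty\min(y,1)^2\frac{dx}x&\lesssim\ln(1+\sigma^2).
\end{align*}
We have $|d\omega|=dx/L$. Parseval's identity, and the bound of a Fourier coefficient by the $L^1$ norm, now yield
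\begin{gather*}
\|\kappa(\sigma)\|_2^2+\|\alpha(\sigma)\|_\infty^2+\|\beta(\sigma)\|_\infty^2\lesssim q^2\nu_\sigma/L,\\
\|\alpha(\sigma)\|_2^2\lesssim q^2\min(\sigma,1)^2,\qquad
\|\beta(\sigma)\|_2^2\lesssim q^2\ln(1+\sigma^2).
\end{gather*}
The bound on $\|\alpha(\sigma)\|_2$ also holds for the full coefficient sequence of $\tilde\alpha$. By admissibility, the first line sums to $O(q^{-6})$ over the singular values of $X$. Proposition~\ref{prop:moments} therefore applies for large $q$, and proves \eqref{eq:error} with $F$ in place of $E$.

\emph{Mean.} Pairing the untruncated sequences gives
\[
\sum_{i\ge0}w_i\tilde\alpha_i=\sum_m\frac{\pi_m\tilde\alpha(z_m)}{b(z_m)}
=\sum_m\frac{\pi_m\,\sigma}{1+\sigma^2h(z_m)}=:\varphi(\sigma).
\]
By \eqref{eq:nodes}, the tail $(w_i)_{i\ge N}$ has $\ell^2$ norm at most a constant times
\[
\sum_m(2^m/L)^{1/2}z_m^N(1-z_m^2)^{-1/2}\lesssim\sum_me^{-2^mq}\lesssim e^{-q}.
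\]
Cauchy--Schwarz gives $|\varphi(\sigma)-w^T\alpha(\sigma)|\lesssim qe^{-q}\min(\sigma,1)$. This bias is absorbed in \eqref{eq:error}, since $\E F=0$ and $\min(\sigma,1)^2\lesssim\ln(1+\sigma^2)$.

\emph{Shape of $\varphi$.} Extend $\varphi$ by a constant beyond $\bar\sigma$, and then to an odd function. Clearly $\varphi(\sigma)\le\sigma$ for $\sigma\ge0$. By \eqref{eq:nodes}, its $m$th term is comparable to $\min(\sigma2^{-m/p},2^{m/p}/\sigma)$. The numbers $2^{m/p}$ form a geometric progression from $1$ to at least $\bar\sigma/2$, with ratio in $[2^{3/4},2]$. Hence $\varphi(\sigma)\asymp\min(\sigma,1)$. Termwise differentiation gives $|\varphi'(x)|\le|\varphi(x)/x|\lesssim\min(1,1/|x|)$ almost everywhere. This proves the last part of \eqref{eq:phi} if $a\le1$ or $|x-a|\le a/2$. In the remaining case it follows from $|\varphi|\lesssim1$.
\end{proof}

A Frobenius error bound is not enough for composing sweeps. One singular direction can carry most of $\|M\|_*$ and yet carry very little of the Frobenius norm after clipping. We therefore track directions individually. For a fixed unit vector $e\in\R^{k+d}$ and $a>0$, define
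\[
\widehat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad r(X,a)=\frac{\|(\widehat X-aI)e\|}a .
\]
For odd $f$ we have $\widehat{f(X)}=f(\widehat X)$. The relative residual $r$ is unchanged when $X$ and $a$ are scaled together.

\begin{corollary}[Preservation of singular directions]\label{cor:residual}
Under the assumptions of Theorem~\ref{th:sweep}, if $0<a\le4^q$, then
\[
\E\,r\bigl(\Sweep(X),\varphi(a)\bigr)^2\lesssim r(X,a)^2+q^{-3}.
\]
\end{corollary}
\begin{proof}
Write $r=r(X,a)$. The spectral theorem and \eqref{eq:phi} give $\|(\varphi(\widehat X)-\varphi(a)I)e\|\lesssim\varphi(a)r$. By \eqref{eq:error}, $\E\widehat E^2\preceq Cq^{-4}\ln(I+\widehat X^2)$. Jensen's inequality and $\|\widehat Xe\|\le a(1+r)$ then give
\[
\E\|\widehat Ee\|^2\lesssim q^{-4}\ln\bigl(1+a^2(1+r)^2\bigr)\le q^{-4}(1+r)^2\ln(1+a^2)\lesssim q^{-3}(1+r)^2\varphi(a)^2 .\qedhere
\]
\end{proof}

\subsection{Analysis of the full algorithm}

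The search must find a small admissible threshold without knowing the spectrum. Sweeps at inadmissible thresholds may be very inaccurate, so the rule is designed to stop before relying on them.

\begin{lemma}[Threshold search]\label{lem:search}
Let $q$ exceed a suitable absolute constant, let $k\ge8q^3$, and suppose $\|X\|_F\le q\sqrt k\,\tau$. With probability $1-O(q^{-3})$, the threshold $\hat\tau=\Search_q(X,\tau)$ makes $X/\hat\tau$ admissible and satisfies
\[
\hat\tau\le\max\bigl(2^{-q}\tau,\ q^{14}\|X\|_*/k\bigr).
\]
\end{lemma}
\begin{proof}
Let $\rho(s)=\sum_j\min(\sigma_j/s,1)^2$, so that $\|\varphi(X/s)\|_F^2\asymp\rho(s)$. By \eqref{eq:error}, Markov's inequality and a union bound, with probability $1-O(q^{-3})$ we have $\hat\rho(s)\asymp\rho(s)$ at every grid point where $X/s$ is admissible. Assume this event.

Summing a geometric series for each singular value shows that
\[
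\nu(X/s)\asymp\sum_{i\ge0}2^{ip}\rho(2^is).
\]
For a grid point $s$, the terms with $2^is$ beyond the grid sum to at most
\[
C\|X\|_F^2(2^{4q}\tau)^{p-2}(2^{-q}\tau)^{-p}\le Cq^2k\,2^{-q}\le L/q^9 .
\]
The largest grid point is admissible, because there $\nu\le q^2k2^{-8q}$. Now let $s\ge\hat\tau$ be another grid point, and suppose all larger ones are admissible. The stopping rule gives $V(2s)\le L/q^9$, so
\[
\nu(X/s)\le4\nu\bigl(X/(2s)\bigr)\lesssim V(2s)+L/q^9\lesssim L/q^9 .
\]
For large $q$ this is at most $L/q^8$. By downward induction, all grid points $s\ge\hat\tau$ are admissible.

If $\hat\tau>2^{-q}\tau$, then $V(\hat\tau)>L/q^9$. Since $\rho(s)\le\|X\|_*/s$ and $(s/\hat\tau)^{p-1}\le2^{5q/(q-1)}\lesssim1$ on the grid, we also have $V(\hat\tau)\lesssim q\|X\|_*/\hat\tau$. Thus $\hat\tau\lesssim q^{10}\|X\|_*/L\lesssim q^{13}\|X\|_*/k$, which proves the claim for large $q$.
\end{proof}

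Mean-square bounds allow a few large singular values to survive, and these could make Newton--Schulz diverge. The final solve removes this risk. Its norm bound is a version of the identity behind the local analysis of MUD \cite{mud}.

\begin{lemma}[Enforcing the norm constraint]\label{lem:guard}
For every $X$ and $\Omega$, $\|\Guard(X)\|\le1$. If $X=X_0+X_1$ with $\|X_0\|\le\eta\le1$ and $\|X_1\|_F\le\eta^2\sqrt k$, then for every $a>0$,
\[
\E\,r\bigl(\Guard(X),a\bigr)^2\lesssim r(X,a)^2+a^2+\eta^4/a^2 .
\]
\end{lemma}
\begin{proof}
Let $\Lambda=\tril_{1/2}(YY^T)$ and $P=(I+\Lambda)^{-1}$. Since $\Lambda+\Lambda^T=YY^T$,
\[
(I+\Lambda)(I+\Lambda)^T=I+YY^T+\Lambda\Lambda^T .
\]
Hence $\|P\|\le1$ and $\|PY\|\le1$, which proves the first claim. For $x=(I+\Lambda)y$ we have $x^T(I-P)x=\|\Lambda y\|^2+y^T\Lambda y\ge\|(I-P)x\|^2$. As $\|X\|_F\le2\eta\sqrt k$, summing over a basis gives
\begin{equation}\label{eq:trace}
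\|I-P\|_F^2\le\tr(I-P)\le\tr\Lambda=\tfrac12\|X\|_F^2\le2\eta^2k .
\end{equation}

Put $\Delta=\Guard(X)-X=\Omega^T(P-I)Y$. Fix a singular triple $(\sigma,u,v)$ of $X$ with $\sigma\le1$, and let $z=\Omega u$. Define $Y_\circ,\Lambda_\circ,P_\circ$ as above with $(I-uu^T)X$ in place of $X$. They obey the same bounds. We have $Y=Y_\circ+\sigma zv^T$ and $\|\Lambda-\Lambda_\circ\|\le\sigma^2\|zz^T\|_F=\sigma^2$. The identity $P-P_\circ=P(\Lambda_\circ-\Lambda)P_\circ$ shows that both $P-P_\circ$ and $(P-P_\circ)Y_\circ$ have norm at most $\sigma^2$. Therefore
\begin{equation}\label{eq:split}
(P-I)Y=\sigma(P_\circ-I)zv^T+(P_\circ-I)Y_\circ+R,\qquad\|R\|\le2\sigma^2 .
\end{equation}

Condition on the restriction of $\Omega$ to $u^\perp$. This fixes $Y_\circ$ and $P_\circ$, and leaves $z$ uniform on the unit sphere of a subspace of dimension $k+1$. So $\E\|Az\|^2\le\|A\|_F^2/k$ for any $A$ fixed by the conditioning. By \eqref{eq:trace}, the first term of \eqref{eq:split} has root mean square norm $O(\sigma\eta)$. The second term annihilates $v$, and
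\[
\|(P_\circ-I)Y_\circ\|_F\le\|P_\circ-I\|_F\|X_0\|+2\|X_1\|_F\lesssim\eta^2\sqrt k .
\]
Multiplied on the left by $z^T$, it thus has root mean square norm $O(\eta^2)$. It follows that
\[
\E\|\Delta v\|^2+\E\|\Delta^Tu\|^2\lesssim\psi(\sigma)^2,\qquad\psi(x)=\eta^2+\min(x^2,|x|).
\]
This also holds for $\sigma>1$, since both norms are then at most $1+\sigma$.

Let $S=I-2uu^T$ and $S'=I-2vv^T$. Replacing $\Omega$ by $\Omega S$ preserves its law and replaces $\Delta$ by $S\Delta S'$. This holds for each singular pair, and $\Delta$ vanishes on the null space of $X$. Hence $\E\Delta\Delta^T$ and $\E\Delta^T\Delta$ are diagonal in the singular bases, and $\E\widehat\Delta^2\preceq C\psi(\widehat X)^2$. Finally, $\psi$ is $2$-Lipschitz, so $\|\psi(\widehat X)e\|\le\eta^2+a^2+2a\,r(X,a)$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The counts were established above. Let $\mu=\|M\|_*/k$. Since $B\ge2^{C_1(n+1)}$, a large $C_1$ ensures that $B$ exceeds every quantity of the form $C^{2n+3}$ below, and that $B\ge8/\varepsilon$.

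The polynomial $g(x)=(3x-x^3)/2$ maps $[-1,1]$ to itself. Its input has norm at most one in either branch, so $\|Q\|\le1$ always. Moreover, $g(x)\ge11x/8$ on $[0,1/2]$ and $1-g(x)\le\frac34(1-x)$ on $[1/2,1]$. For large $C_2$, the Newton--Schulz phase therefore maps $[B^{-320},1]$ into $[1-1/B,1]$.

Fix $j$ with $\sigma_j\ge\mu/B$. We claim that
\begin{equation}\label{eq:claim}
\E\,u_j^TQv_j\ge1-4/B .
\end{equation}
If $k<B^{61}$, then $\sigma_j/\tau\ge1/(2kB)\ge B^{-63}$ and the claim is immediate. Assume $k\ge B^{61}$. Every $q$ used then satisfies $q\ge B$ and $k\ge8q^3$.

\emph{Reduction of the threshold.} Let $f(q)=\lceil14\log_2q\rceil$. For $q\ge B$ we have $f(q)\le q$ and $f(f(q))\le\log_2q$. Thus $q_{t+2}\le\max(B,\log_2q_t)$. As $q_0\le k$ and $B\ge\log^{(n)}k$, it follows that $q_{2n}=B$.

We maintain the following bounds at the start of stage $t$:
\begin{equation}\label{eq:invariant}
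\|X\|_F\le B\sqrt k\,\tau,\qquad\|X\|_*\le2^t\|M\|_*,\qquad\tau\le2^{q_t+t}\mu .
\end{equation}
They hold at $t=0$. Call a stage successful if the conclusion of Lemma~\ref{lem:search} holds and, when $X$ is updated, the error $E$ of that sweep satisfies $\|E\|_F\le\sqrt k$ and $\|E\|_*\le\|X\|_*/\hat\tau$. For an admissible threshold, \eqref{eq:error} gives $\E\|E\|_F^2\lesssim q_t^{-4}k$. Bounding $\|E\|_*$ by the sum of $\|Ev\|$ over a right singular basis of $X$ gives $\E\|E\|_*\lesssim q_t^{-2}\|X\|_*/\hat\tau$. Given \eqref{eq:invariant}, a stage therefore fails with probability $O(B^{-2})$.

A successful stage preserves the first two bounds in \eqref{eq:invariant}, by \eqref{eq:phi}. Its new threshold satisfies
\[
\min(\tau,\hat\tau)\le q_t^{14}2^t\mu\le2^{q_{t+1}+t+1}\mu ,
\]
which preserves the third. If all stages succeed, the loop ends with $\tau\le B^{14}2^{2n}\mu\le B^{15}\mu$.

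\emph{The last sweep.} In line~\ref{line:last}, $q=B^{20}$ and $\|X/(q^6\tau)\|_F^2\le B^2kq^{-12}\le L/q^8$, so the input is admissible. Write the result as $X_0+X_1$, where $X_0=q^{-9}\varphi(X/(q^6\tau))$. Put $\eta=q^{-8}$. Then $\|X_0\|\le\eta$, and \eqref{eq:error} gives $\E\|X_1\|_F^2\lesssim B^2q^{-34}k$. Hence $\|X_1\|_F\le\eta^2\sqrt k$ except with probability $O(B^2/q^2)$. Let $\mathcal S$ be the event that this bound holds and all stages succeed. Then $\Pr(\mathcal S)\ge1-1/B$.

\emph{Tracking the direction.} Take $e=(u_j;v_j)/\sqrt2$ and initially $a=\sigma_j$, so that $r(M,a)=0$. Whenever the loop updates $X$, replace $a$ by $\hat\tau\varphi(a/\hat\tau)$, using the function $\varphi$ of that sweep. By \eqref{eq:phi}, after $t$ stages,
\[
C^{-t}\min(\sigma_j,\tau)\le a\le C\tau .
\]
Since $\hat\tau\ge2^{-q_t}\tau$, each update has $a/\hat\tau\le4^{q_t}$, as Corollary~\ref{cor:residual} requires. After a successful loop, $\sigma_j\ge B^{-16}\tau$ and thus $a\ge B^{-17}\tau$. In line~\ref{line:last}, replace $a$ by $q^{-9}\varphi(a/(q^6\tau))$. The final value satisfies
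\[
B^{-17}q^{-15}\lesssim a\lesssim q^{-15},\qquad\text{so}\qquad a/2\ge B^{-320}\quad\text{and}\quad a+\eta^2/a\lesssim B^{-3}.
\]

Consider the expectation of $r(X,a)^2$ times the indicator that no failure has yet occurred. Each update of $X$ uses randomness independent of the past, including the preceding search. By Corollary~\ref{cor:residual} and Lemma~\ref{lem:guard}, applied conditionally, an update increases this expectation from $x$ to at most $C(x+B^{-3})$. There are at most $2n+3$ updates before Newton--Schulz, so at that point
\[
\E\bigl[r(X,a)^2\mathbf 1_{\mathcal S}\bigr]\le B^{-2}.
\]
The spectral measure of $\widehat X$ at $e$ is supported in $[-1,1]$ and has mass at most $4r(X,a)^2$ below $a/2$. On $\mathcal S$, therefore,
\[
u_j^TQv_j=e^T\widehat Qe\ge1-1/B-8r(X,a)^2 .
\]
Off $\mathcal S$, the left side is at least $-1$. Taking expectations proves \eqref{eq:claim}.

Since $\|Q\|\le1$, we have $\|Qv_j-u_j\|^2\le2-2u_j^TQv_j$, whose expectation is at most $8/B\le\varepsilon$. The singular values below $\mu/B$ sum to at most $\|M\|_*/B$. Hence
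\[
\E\langle M,Q\rangle=\sum_j\sigma_j\,\E\,u_j^TQv_j\ge(1-6/B)\|M\|_*\ge(1-\varepsilon)\|M\|_* .\qedhere
\]
\end{proof}

\subsection{Algorithmic discussion}

\noindent\textbf{Origin of the iterated logarithm.} Over a range $R$ of singular values, the exponent $p$ is as good as one when $q\approx\log R$. The price of bringing $\theta$ this close to two is the factor $q$ in \eqref{eq:sector}. A stage thus replaces the range $R$ by a power of $\log R$.

\smallskip
\noindent\textbf{Limitations.} The exponents were chosen to keep the proof short. With them, Algorithm~\ref{alg:main} takes its plain Newton--Schulz branch at every practical width. The criterion in Proposition~\ref{prop:moments} has explicit small constants and could be used to tune masks numerically, but we have run no experiments and have not analyzed rounding errors. The model also counts a TRSM as one call, although it is internally more sequential than a GEMM.

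\section{Products alone need logarithmically many rounds}\label{sec:lower}

Algorithm~\ref{alg:main} uses sketches, masks and data-dependent decisions as well as triangular solves. Proposition~\ref{prop:poly} does not exclude that those features alone could produce the gain. We now exclude this.

A \emph{product program with $J$ rounds} alternates arbitrary affine maps with $J$ rounds of matrix products. A round may contain any number of parallel products of any size. The program may branch on the signs of computed scalars, with at most $k^{1/8}$ branching nodes in its whole decision tree. The tree and its coefficients may be random, and may depend on $\lceil\log_2\|M\|_F\rceil$. Along each branch, every computed scalar is a polynomial of degree at most $2^J$ in $M$. Other nonpolynomial operations, such as exact row normalization, are outside the model.

For fixed $\varepsilon$, $n=\log^*k$ and large $k$, Algorithm~\ref{alg:main} is such a program with triangular solves added. Indeed, its tree has at most $(2n+1)\prod_{t\le2n}(5q_t+1)=k^{o(1)}$ branching nodes.

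\begin{theorem}[Lower bound without triangular solves]\label{th:lower}
Let $0<c\le1$. Suppose that a product program with $J$ rounds always returns $Q$ with $\|Q\|\le1$, and that $\E\langle M,Q\rangle\ge c\|M\|_*$ for every nonzero $M\in\R^{k\times d}$. Then
\[
J\ge\tfrac1{32}\log_2k-\tfrac12\log_2(1/c)-O(1).
\]
\end{theorem}
\begin{proof}
We may assume that $k$ is large and $D=2^J\ge2$. Fix the program's randomness. Let $R=\sqrt{(\ln k)/2}$, and let $m$ be the largest odd integer not exceeding $R^2/4$. Take a standard Gaussian vector $g\in\R^k$, put $x_j=g_j^m$, and let $M=[\diag(x_j)\ \ 0]$. Stirling's formula gives $\E|g_1|^s\asymp(s/e)^{s/2}$ for $s\ge1$, so
\begin{equation}\label{eq:heavy}
\frac{\E x_1^2}{R^m\,\E|x_1|}\asymp\Bigl(\frac{4m}{eR^2}\Bigr)^{m/2}\lesssim k^{-1/16}.
\end{equation}
Let $I_j$ be the segment obtained from $g$ by letting its $j$th coordinate range over $[-R,R]$. We show that the program follows a single branch along most of these segments.

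The first step is Kane's argument for the Gaussian surface area of polynomial threshold functions \cite{kane}. Let $f$ be a polynomial of degree at most $mD$ on $\R^k$, and let $\chi:\R\to[0,1]$ be smooth and increasing. For an independent copy $g'$ of $g$, the function $t\mapsto f(g\cos t+g'\sin t)$ is constant or takes each value at most $2mD$ times per period. Its composition with $\chi$ therefore has total variation at most $2mD$. At each $t$, the position and velocity of this curve are independent standard Gaussian vectors. Taking expectations gives $\E\|\nabla(\chi\circ f)(g)\|\lesssim mD$, and hence
\[
\sum_j\E|\partial_j(\chi\circ f)(g)|\lesssim mD\sqrt k .
\]
The Gaussian density on $[-R,R]$ is at least $(2\pi)^{-1/2}k^{-1/4}$. Letting $\chi$ tend to the unit step and applying Fatou's lemma, we obtain
\begin{equation}\label{eq:crossing}
\frac1k\sum_j\Pr\{f\text{ takes both positive and negative values on }I_j\}\lesssim mDk^{-1/4}.
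\end{equation}

With probability $1-O(1/k)$, we have $2\le\max_{i\ne j}|g_i|\le k$. Then $2\le\|M\|_F\le k^{m+1}$ throughout $I_j$, so only a fixed set of $O(\log^2k)$ trees is relevant. Collect their branching polynomials, together with the polynomials $\|M\|_F^2-4^i$ that select among them. This gives $O(k^{1/8}\log^2k)$ polynomials of degree at most $mD$ in $g$. Call $j$ \emph{good} if the stated bound on $\max_{i\ne j}|g_i|$ holds and none of these polynomials takes both signs on $I_j$. This event does not depend on $g_j$. By \eqref{eq:crossing},
\[
\frac1k\sum_j\Pr\{j\text{ is not good}\}\lesssim Dk^{-1/8}\log^3k\lesssim Dk^{-1/16}.
\]

Condition on $(g_i)_{i\ne j}$, and suppose that $j$ is good. The program follows one branch on $I_j$, apart from finitely many points. On that branch $Q_{jj}=P(x_j)$ for a polynomial $P$ of degree at most $D$. Feasibility and continuity give $|P|\le1$ on $[-R^m,R^m]$. Markov's inequality gives $|P(x)-P(0)|\le D^2|x|/R^m$ there. Outside this interval, $|x_jQ_{jj}|\le x_j^2/R^m$. As $x_j$ has a symmetric law, the term $P(0)$ contributes nothing, and the conditional expectation of $x_jQ_{jj}$ is at most $D^2\E x_1^2/R^m$. If $j$ is not good, it is at most $\E|x_1|$.

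Summing over $j$ and using \eqref{eq:heavy} gives $\E\langle M,Q\rangle\lesssim D^2k^{-1/16}\,\E\|M\|_*$. After averaging over the program's randomness, the hypothesis implies $4^J\gtrsim ck^{1/16}$.
\end{proof}

\section{Conclusions}

A solve with a weighted lower triangle of a Gram matrix is a stronger kernel than a product for approximating Muon's update. At fixed accuracy in expectation and in exact arithmetic, product programs need $\Theta(\log k)$ rounds, an order that Newton--Schulz attains. Adding the triangular solve reduces the total number of calls to $O(\log^*k)$ for every input. The kernel proposed for MUD can therefore save calls without giving up the polar direction.

It remains open whether a constant number of products and triangular solves suffices. It is also open whether numerically tuned masks retain part of the advantage at practical widths and in low precision.

\end{document}
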